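# Optimistic Online Optimization without Hessians: Dynamic Regret Analysis and the Critical Path-Length Order $(3+\sqrt{13})/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strongly convex and smooth losses, gradient methods have dynamic regret proportional to the squared path-length $C^*_{2,T}$ of the minimizers. Chang and Shahrampour [5] reach the quartic path-length $C^*_{4,T}$ by using predicted gradients and Hessians. We determine how much of this gain survives without Hessians, when gradients are available only at the learner's own actions and the curvature drifts no faster than the minimizer. We first prove a lower bound for all randomized learners in every dimension $n\ge2$. We then match it, up to a constant factor and for every path-length order $p$, with a deterministic quasi-Newton method. Under a quartic budget $C^*_{4,T}\le V$, the minimax regret is $\Theta(T^{1/6}V^{5/6})$. A bound $O(1+C^*_{p,T})$ is attainable if and only if $p\le(3+\sqrt{13})/2\approx3.303$.

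## 1 Introduction

In online optimization, a learner and an adversary interact for $T$ rounds. In round $t$ the learner commits to $x_t\in\mathbb R^n$ and pays $f_t(x_t)$, where $f_t$ is a convex loss with minimizer $x_t^*$. Performance in a changing environment is measured by the *dynamic regret*

$$\mathbf{Reg}^d_T\triangleq\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

This quantity can be small only if the environment is regular. One scale of regularity measures is the path-length of order $p$ [5],

$$C^*_{p,T}\triangleq\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^p .$$

For bounded minimizers, a regret bound linear in $C^*_{p,T}$ becomes stronger as $p$ grows. Under strong convexity and smoothness, gradient descent attains order $1$ [10] and order $2$ [5, 17]. The optimistic online Newton method (OON) of [5] attains order $4$ when it has accurate predictions of the next gradient and Hessian. With exact predictions, its update after the initial step is

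$$x_t=x_{t-1}-\nabla^2f_t(x_{t-1})^{-1}\nabla f_t(x_{t-1}).$$

The two predictions are of different kinds. A system operating at $x_{t-1}$ may be able to measure $\nabla f_t(x_{t-1})$ before it reacts, whereas the Hessian calls for a model. Moreover, $\nabla f_t(x_{t-1})$ and the usual feedback $\nabla f_t(x_t)$ form a secant pair. If the curvature drifts slowly, one might hope to learn it from these pairs and keep the quartic bound.

We show that this is impossible, and we find the exact extent to which the squared bound can be improved. There are three contributions.

- We prove that for $n\ge2$, every learner with this information has worst-case regret $\Omega(T^{1-\alpha}V^{\alpha})$ under the budget $C^*_{p,T}\le V$, where $\alpha=\min\{1,\frac{7p+2}{p(2p+1)}\}$. In particular, such learners pay $\Omega(T^{1/6})$ on sequences where OON pays $O(1)$ (Section 3.2).
- We give a method, optimistic probing Broyden (OPB), that matches the lower bound without knowing $T$ or $V$. The largest order with a horizon-free bound is therefore $(3+\sqrt{13})/2$, and this order is attained (Section 3.3).
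- We identify what the result depends on. Without a restriction on curvature drift, no order above $2$ is possible. With one extra gradient away from the played points, or in dimension one, order $4$ is restored (Section 4).

All proofs are in the Appendix.

## 2 Related Literature

**Table 1.** Dynamic regret for unconstrained, strongly convex and smooth losses. Predictions are exact, and additive constants are omitted. The last three rows assume Definition 1.

| Reference | Prediction at $x_{t-1}$ | Feedback | Regret |
|---|---|---|---|
| [10] | none | one gradient | $O(C^*_{1,T})$ |
| [17] | none | several gradients | $O(C^*_{2,T})$ |
| [5] | none | one gradient | $O(C^*_{2,T})$ |
| [5] | gradient and Hessian | gradient and Hessian | $O(C^*_{4,T})$, locally |
| **This work** | gradient | gradient at $x_t$ | $O(C^*_{p,T})$ iff $p\le\frac{3+\sqrt{13}}2$ |
| **This work** | gradient | gradient at $x_t$ | $\Theta(T^{1/6}V^{5/6})$ for $C^*_{4,T}\le V$, $1\le V\le T$ |
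| **This work** | gradient | two gradients | $O(C^*_{4,T})$ |

The closest work is [5], which introduces the quartic bound and builds on the optimistic methods of Rakhlin and Sridharan [12]. Zhang et al. [17] show that order $2$ is optimal without predictions. Zhao and Zhang [19] add a function-variation bound for the algorithm of [17]. Madden et al. [9] prove lower bounds on first-order tracking error, with emphasis on the condition number. Online Newton and quasi-Newton methods are analyzed in [8, 14]. To our knowledge, no earlier result locates the best path-length order for a learner that has predicted gradients but no Hessians.

Trade-offs between gradient and Hessian evaluations have been studied for a single fixed objective [6, 16, 18]. There the price of a query does not depend on its location. Here the learner must play a point in order to query it, and the exponents come from that cost.

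**Learning while optimizing.** The tension between exploring and exploiting a drifting parameter is familiar from dynamic pricing with noisy demand, as in Keskin and Zeevi [7]. Our feedback has no noise. Third derivatives take its place, at a level set by the speed of the minimizer.

Several of our tools are classical. The lower bound uses independent blocks, as in Besbes et al. [2], and Le Cam's two-point method [15]. The algorithm uses Broyden's update [3] and the Frobenius-norm argument of Broyden, Dennis and Moré [4]. Taking special steps to keep a secant matrix accurate goes back to Powell [11]. Discounted least squares and determinant counting are standard for linear bandits [1, 13].

## 3 Main Results

We fix the model, state the lower bound, and then present the matching algorithm.

### 3.1 Preliminaries

Fix $0<\mu<L$ and $L_H>0$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $u_1,\dots,u_n$ for the coordinate vectors, and $x[i]$ for the $i$-th coordinate of $x$. Constants depend only on $n,\mu,L,L_H,p$, and $A\lesssim B$ means that $A$ is at most a constant times $B$.

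**Definition 1.** A sequence of twice differentiable losses $f_t:\mathbb R^n\to\mathbb R$ is *admissible* if:

1. Each $f_t$ is $\mu$-strongly convex and $L$-smooth, and $\|x_t^*\|\le1$.
2. Each $\nabla^2f_t$ is $L_H$-Lipschitz.
3. The matrices $H_t\triangleq\nabla^2f_t(x_t^*)$ satisfy $\|H_t-H_{t-1}\|\le L_H\|x_t^*-x_{t-1}^*\|$.

Condition 3 follows from condition 2 when $f_t(x)=f(x)-b_t^\top x$ or $f_t(x)=f(x-b_t)$ for a fixed $f$.

**Definition 2.** A *gradient learner* starts at $x_0=0$. In round $t$ it receives the exact prediction $g_t\triangleq\nabla f_t(x_{t-1})$, plays $x_t$, and observes $g_t^+\triangleq\nabla f_t(x_t)$. Its action may be any measurable function of a random seed and the vectors received so far.

The results are stated in terms of

$$\alpha=\alpha(p)\triangleq\min\Big\{1,\frac{7p+2}{p(2p+1)}\Big\},\qquad p_\star\triangleq\frac{3+\sqrt{13}}2 .$$

We have $\alpha(p)=1$ exactly when $p^2-3p-1\le0$, that is, when $p\le p_\star$. Also $\alpha(4)=5/6$.

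### 3.2 Dynamic Regret Lower Bound for Gradient Learners

**Theorem 1.** *Let $n\ge2$ and $p\ge1$. There are constants $c,T_0>0$ with the following property. For every $T\ge T_0$ and $1\le V\le T$, there is a distribution over admissible sequences, each with $C^*_{p,T}\le V$, under which every gradient learner has*

$$\mathbb E\,\mathbf{Reg}^d_T\ge c\,T^{1-\alpha}V^{\alpha}.$$

The idea is as follows. The minimizer takes $\tau$ steps of length $\sigma$ along a line, while the curvature across the line changes by $\pm\delta$, where $\delta=\tau\sigma$. Third derivatives blur each gradient by about $\sigma^2$. To detect the sign, the learner must leave the line by about $r=\sigma^2/\delta$.

The minimizer then jumps across the line by $J=\tau^{1/p}\sigma$, which uses as much budget as the preceding $\tau$ steps together. A learner that has not detected the sign misses by about $\delta J$. Setting $r=\delta J$ gives the exponent $\alpha$.

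**Corollary 2.** *For $n\ge2$ and large $T$, there is a distribution over admissible sequences on which OON with exact predictions has regret $O(1)$, while every gradient learner has expected regret $\Omega(T^{1/6})$.*

### 3.3 Dynamic Regret Bound for Optimistic Probing Broyden (OPB)

OPB maintains a Hessian estimate $B$ and runs in epochs. Each epoch has a scale $\delta$, which represents the accuracy of $B$. During an epoch the method tries to measure the $n$ columns of the Hessian by adding a small offset, called a *probe*, to $n$ of its steps.

A probe can be far shorter than the step that carries it. The method therefore probes only when recent secant pairs predict the effect of the unperturbed step accurately. It measures drift by the observable quantity $d_t$ below, where $g_0^+\triangleq0$:

$$s_t\triangleq x_t-x_{t-1},\qquad y_t\triangleq g_t^+-g_t,\qquad d_t\triangleq\|g_{t-1}^+\|+\|g_t\|+\|g_t^+\|.$$

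**Algorithm 1: Optimistic Probing Broyden (OPB)**

**Require:** an order $p\ge p_\star$ and a cap $\bar\delta\in(0,1/2]$. Set $B=LI$ and $\delta=\bar\delta$.

1. Start an epoch with $\sigma=\delta^{(2p+1)/(p+1)}$, $r=\sigma^2/\delta$, $S=\sigma^4I$, $Y=0$, $D=0$ and $i=0$.
2. In the next round $t$, receive $g_t$. If $\delta<\bar\delta$ and $\|g_t\|\le\bar\delta$, set $v_t=-B^{-1}g_t$. Otherwise set $v_t=-g_t/L$.
3. If $v_t^\top S^{-1}v_t>1$, play $x_t=x_{t-1}+v_t$. Otherwise probe: increase $i$ by one, play $x_t=x_{t-1}+v_t+ru_i$, and store $z_i=(y_t-YS^{-1}v_t)/r$.
4. If $s_t\ne0$, set $B\leftarrow B+(y_t-Bs_t)s_t^\top/\|s_t\|^2$.
5. Set $S\leftarrow e^{-d_t/\sigma}(S+s_ts_t^\top)$, $\;Y\leftarrow e^{-d_t/\sigma}(Y+y_ts_t^\top)$ and $D\leftarrow D+d_t$.
6. If $D>\delta$, the epoch *fails*: set $\delta\leftarrow\min\{\bar\delta,2D\}$ and go to step 1.
7. If $i=n$, the epoch *succeeds*: set $B\leftarrow[z_1,\dots,z_n]$ and $\delta\leftarrow\delta/2$, and go to step 1. Otherwise go to step 2.

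**Theorem 3.** *Let $p\ge p_\star$, and let $\bar\delta$ be a sufficiently small constant. For every admissible sequence and every $T$, OPB is well defined and*

$$\mathbf{Reg}^d_T\lesssim T^{1-\alpha}\,(1+C^*_{p,T})^{\alpha}.$$

The theorem needs neither a starting point close to $x_1^*$ nor small individual moves. Together with Theorem 1 it determines the minimax regret.

**Corollary 4.** *Let $n\ge2$, $p\ge1$, $T\ge T_0$ and $1\le V\le T$. The minimax expected regret of gradient learners over admissible sequences with $C^*_{p,T}\le V$ is $\Theta(T^{1-\alpha}V^\alpha)$. A guarantee $\mathbb E\,\mathbf{Reg}^d_T=O(1+C^*_{p,T})$ is attainable if and only if $p\le p_\star$.*

## 4 Discussion for Other Information Setups

Two variations of the model show where the intermediate order comes from. First, predicted gradients do not raise the order at all if the curvature can change freely.

**Proposition 5.** *Drop condition 3 from Definition 1, and let $p>2$ and $T\ge2$. Every gradient learner has expected regret $\Omega(T^{1-2/p})$ on some sequence with $C^*_{p,T}\le1$.*

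Second, the obstruction in Theorem 1 disappears if the learner can explore without playing, or if there is no direction across the line of motion.

**Proposition 6.** *Suppose that either $n=1$, or the learner may evaluate $\nabla f_t$ at one additional point after playing $x_t$. Then a deterministic learner has regret $O(1+C^*_{4,T})$ on all admissible sequences.*

Without predictions, one feedback gradient gives the same path-length order as several [5, 17]. With gradient predictions and $n\ge2$, a second feedback gradient strictly improves the order.

## 5 Concluding Remarks

For losses whose curvature drifts no faster than the minimizer, gradients along the played trajectory recover part of the advantage of OON. They raise the path-length order from $2$ to exactly $(3+\sqrt{13})/2$. Above this order a polynomial dependence on the horizon is unavoidable, and OPB attains the best one.

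We have treated exact predictions and have not optimized the dependence of the constants on the dimension or the condition number. OPB is also tuned to a single order $p$. We leave open whether one learner can be optimal for several orders above $p_\star$.

## 6 Appendix

The proof of Theorem 1 uses a sequential two-point inequality. Let $\varphi(z)=\cos(\pi z/2)$ for $|z|\le1$ and $\varphi(z)=0$ otherwise. Then $\varphi^2$ is a probability density.

**Lemma 7.** *Let $\xi_1,\dots,\xi_\tau$ be independent with density $\varphi^2$. For $\omega=\pm1$, let $o_j=\xi_j+\omega\zeta_j$, where $\zeta_j$ is a fixed measurable function of $o_1,\dots,o_{j-1}$ and $\sum_j\zeta_j^2\le1/10$ always. Then the two densities $\pi_\pm$ of $(o_1,\dots,o_\tau)$ satisfy $\int\min\{\pi_+,\pi_-\}\ge1/8$.*

**Proof.** We have $\|\varphi(\cdot-\zeta)-\varphi(\cdot+\zeta)\|_{L^2}\le2|\zeta|\,\|\varphi'\|_{L^2}=\pi|\zeta|$. Hence $\int\varphi(z-\zeta)\varphi(z+\zeta)\,dz\ge1-5\zeta^2$. We claim that for fixed $o_1,\dots,o_{j-1}$,

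$$\int\prod_{i\ge j}\varphi(o_i-\zeta_i)\varphi(o_i+\zeta_i)\,do_j\cdots do_\tau\ \ge\ \frac12+5\sum_{i<j}\zeta_i^2 .$$

This holds for $j=\tau+1$. If it holds for $j+1$, put $A=\frac12+5\sum_{i\le j}\zeta_i^2\le1$, which does not depend on $o_j$. The integral for $j$ is at least $(1-5\zeta_j^2)A\ge A-5\zeta_j^2$, proving the claim.

Taking $j=1$ gives $\int\sqrt{\pi_+\pi_-}\ge1/2$. By Cauchy–Schwarz, $(\int\sqrt{\pi_+\pi_-})^2\le2\int\min\{\pi_+,\pi_-\}$. ∎

### Proof of Theorem 1

Let $\tau$ be an integer exceeding a sufficiently large constant, and set

$$\sigma=\tau^{-2-1/p},\qquad\delta=\tau\sigma,\qquad J=\tau^{-2},\qquad r=\tau^{-3-1/p}.$$

Then $\sigma\le J\le\delta$, $\;r=\sigma/\tau=\sigma^2/\delta=\delta J$, and $\tau\sigma^p=J^p=\tau^{-2p}$.

**The random function.** Let $\nu=(\mu+L)/2$ and $c_j=j\sigma u_1$ for $0\le j\le\tau$. Fix a smooth $\phi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|x\|\le1/4$ and $0$ for $\|x\|\ge1/2$. Draw a uniform sign $\omega$ and, independently, $\xi_1,\dots,\xi_\tau$ as in Lemma 7. Put $\xi_0=0$ and

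$$f(x)=\frac\nu2\|x\|^2+\epsilon\,\omega\,x[1]\,x[2]^2\,\phi\Big(\frac{x}{12\delta}\Big)+\epsilon\sum_{j=0}^\tau\Big(\xi_j\sigma^2x[2]-\omega\,(x[1]-j\sigma)\,x[2]^2\Big)\phi\Big(\frac{x-c_j}\sigma\Big).$$

Each perturbation has the form $\epsilon\ell^3\Psi((x-c)/\ell)$, where $\ell\in\{\delta,\sigma\}$ and the derivatives of $\Psi$ up to order three are bounded by a constant. The supports of the terms in the sum have disjoint interiors. Hence $\|\nabla^2f-\nu I\|\lesssim\epsilon$ and $\|\nabla^3f\|\lesssim\epsilon$. Fix a constant $\epsilon\in(0,1]$ so small that $f$ is $\mu$-strongly convex and $L$-smooth with $L_H$-Lipschitz Hessian.

On the ball $P_j=\{x:\|x-c_j\|<\sigma/4\}$ the cubic terms combine into $\epsilon\omega j\sigma\,x[2]^2$. Thus

$$\nabla f(x)=\nu x+\epsilon\sigma^2\Big(\xi_j+\omega\,\frac{2j\,x[2]}\sigma\Big)u_2\qquad(x\in P_j).\tag{1}$$

In particular, $\nabla f(0)=0$ and $\nabla^2f(0)=\nu I$.

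**One block.** A block has $2\tau+1$ rounds, indexed $0,\dots,2\tau$. Round $0$ has loss $\frac\nu2\|x\|^2$. Round $j\ge1$ has loss $f(x)-\nu b_j^\top x$, where

$$(b_1,\dots,b_{2\tau})=(c_1,\dots,c_\tau,\ c_\tau+Ju_2,\ c_{\tau-1},\dots,c_1).$$

We concatenate independent blocks and fill any remaining rounds with $\frac\nu2\|x\|^2$.

The map $b\mapsto(\nabla f)^{-1}(\nu b)$ fixes $0$ and is $(\nu/\mu)$-Lipschitz. So all minimizers have norm $O(\delta)$, which is at most $1$ for large $\tau$. Each block, including the final return to $0$, contributes $O(\tau\sigma^p+J^p)=O(\tau^{-2p})$ to $C^*_{p,T}$.

Condition 3 holds between losses that differ by a linear term. It also holds at the ends of a block, because $\frac\nu2\|x\|^2$ and $f$ have the same minimizer and the same Hessian there. The sequence is therefore admissible.

**Location of the minimizers.** For $j\le\tau$, equation (1) and strong convexity give $\|x_j^*-c_j\|\le\sigma^2/\mu$, and $x_0^*=c_0$. Since $\sqrt\tau\,\delta\to0$, for large $\tau$ we have

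$$\Big(\sum_{j=0}^\tau\|x_j^*-c_j\|^2\Big)^{1/2}\le\frac{\sqrt\tau\,\delta}{\mu}\,r\le\frac{r}{2\sqrt{40}}.\tag{2}$$

On the open ball of radius $J/2$ around $b_{\tau+1}$ we have $\|x\|\le3\delta$, $\;x[1]\ge\delta/2$ and $x[2]>J/2\ge\sigma/2$. Hence $f(x)=\frac\nu2\|x\|^2+\epsilon\omega\,x[1]\,x[2]^2$ on this ball.

The gradient of the loss of round $\tau+1$ at $b_{\tau+1}$ has norm at most $3\delta J$. For large $\tau$, its minimizer $x^*_{\tau+1}$ therefore lies in the ball. Stationarity in the second coordinate gives

$$\omega\big(J-x^*_{\tau+1}[2]\big)=\frac{2\epsilon}\nu\,x^*_{\tau+1}[1]\,x^*_{\tau+1}[2]\ge\frac{\epsilon r}{2\nu}.\tag{3}$$

**Regret in one block.** Condition on the learner's seed and on all earlier blocks. For $0\le j\le\tau$, let $\mathcal E_j$ be the event

$$\sum_{i=0}^j\|x_i-c_i\|^2\le r^2/40.$$

On $\mathcal E_j$ we have $x_i\in P_i$ for all $i\le j$. For $1\le j\le\tau$, define $\zeta_j=2j\,x_j[2]/\sigma$ on $\mathcal E_j$ and $\zeta_j=0$ otherwise. Let $o_j=\xi_j+\omega\zeta_j$. Since $\tau/\sigma=1/r$ and $|x_j[2]|\le\|x_j-c_j\|$, we always have $\sum_j\zeta_j^2\le1/10$.

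Before choosing $x_{j+1}$, the learner has seen $f$ only through $\nabla f(x_0),\dots,\nabla f(x_j)$. On $\mathcal E_j$, equation (1) expresses these vectors in terms of the actions and $o_1,\dots,o_j$. The action $x_0$ is fixed by the conditioning. By induction, the indicator of $\mathcal E_j$ and the number $\zeta_j$ are functions of $o_1,\dots,o_{j-1}$, and on $\mathcal E_j$ the action $x_{j+1}$ is a function of $o_1,\dots,o_j$. None of these functions depends on $\omega$, so Lemma 7 applies.

For each value of $(o_1,\dots,o_\tau)$, either $\mathcal E_\tau$ fails or at least one sign $\omega$ satisfies $\omega(J-x_{\tau+1}[2])\le0$. Consequently, with probability at least $\frac12\int\min\{\pi_+,\pi_-\}\ge1/16$, one of the following occurs.

- The event $\mathcal E_\tau$ fails. Then (2) gives $\sum_{j\le\tau}\|x_j-x_j^*\|^2\ge r^2/160$.
- We have $\omega(J-x_{\tau+1}[2])\le0$. Then (3) gives $\|x_{\tau+1}-x^*_{\tau+1}\|\ge\epsilon r/(2\nu)$.

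By strong convexity, the expected regret of each block is $\Omega(r^2)=\Omega(\tau^{-6-2/p})$.

**Choice of $\tau$.** For $p\ge p_\star$, take $\tau=\lceil K(T/V)^{1/(2p+1)}\rceil$ with a large constant $K$, and use $\lfloor T/(2\tau+1)\rfloor$ blocks. For $T\ge T_0$ there are at least $T/(6\tau)$ of them. The path-length is $O(T\tau^{-2p-1})$, which is at most $V$ when $K$ is large. The expected regret is

$$\Omega\big(T\tau^{-7-2/p}\big)=\Omega\big(T(V/T)^{\alpha}\big).$$

For $p<p_\star$, let $\tau$ be a constant so large that each block contributes at most $1$ to $C^*_{p,T}$. Use $\min\{\lfloor V\rfloor,\lfloor T/(2\tau+1)\rfloor\}$ blocks. This number is $\Omega(V)$, and so is the expected regret. ∎

### Proof of Corollary 2

Theorem 4 of [5] implies the following. If conditions 1 and 2 hold, $\|x_1-x_1^*\|\le\mu/L_H$, and every move of the minimizer is at most $\mu/(2L_H)$, then OON with exact predictions has regret $O(1+C^*_{4,T})$.

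Take the distribution above with $p=4$ and $V=1$, and start OON at $0=x_1^*$. All moves have length $O(J)=O(T^{-2/9})$, so these hypotheses hold for large $T$. Theorem 1 gives the bound for gradient learners. ∎

### Lemmas for Theorem 3

Until $\bar\delta$ is fixed in the proof of Theorem 3, no constant depends on it. Set $x_0^*=0$ and $H_0=H_1$, and write

$$e_t=\|x_t-x_t^*\|,\qquad\bar e_t=\|x_{t-1}-x_t^*\|,\qquad\Delta_t=\|x_t^*-x_{t-1}^*\|.$$

We have $\mu e_t\le\|g_t^+\|\le Le_t$ and $\mu\bar e_t\le\|g_t\|\le L\bar e_t$. Also $\Delta_t\le e_{t-1}+\bar e_t$ and $\bar e_t\le e_{t-1}+\Delta_t$. With admissibility, these give

$$e_t,\ \bar e_t,\ \|s_t\|\le d_t/\mu,\qquad d_t\le L(2e_{t-1}+\Delta_t+e_t),\tag{4}$$

$$\|H_t-H_{t-1}\|\lesssim\|g_{t-1}^+\|+\|g_t\|\le d_t,\qquad\|y_t-H_ts_t\|\le L_H\max\{e_t,\bar e_t\}\,\|s_t\|.\tag{5}$$

Call an epoch *warm* if $\delta<\bar\delta$ and *cold* otherwise. At the start of every round, $D\le\delta$. In every epoch, $r\le\sigma\le\delta$.

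**Lemma 8.** *Consider an epoch of scale $\delta$, possibly cut short by the horizon.*

*(a) Its number of rounds $m$ satisfies $m\lesssim\delta^{-p/(p+1)}$.*

*(b) If its $i$-th probe occurs in round $t$ and $\|g_t\|\le2L\|v_t\|$, then $\|z_i-H_tu_i\|\lesssim\delta$.*

**Proof.** Fix a round $t$ of the epoch, and let $j$ range over its earlier rounds. Put $a_j=d_j+\dots+d_{t-1}$, $\;a_t=0$ and $w_j=e^{-a_j/\sigma}$. At the start of round $t$, for some $w\in(0,1]$,

$$S=w\sigma^4I+\sum_jw_js_js_j^\top,\qquad Y=\sum_jw_jy_js_j^\top .$$

Since $d_j=a_j-a_{j+1}\le a_j$, for $k\in\{0,2\}$ we have

$$\sum_jw_jd_j^2a_j^k\lesssim\sigma^{k+1}\sum_je^{-a_j/(2\sigma)}(a_j-a_{j+1})\le\sigma^{k+1}\int_0^\infty e^{-a/(2\sigma)}\,da=2\sigma^{k+2}.\tag{6}$$

In particular, $\|S\|\lesssim\sigma^2$.

(a) In a round without a probe, $s_t=v_t$, so $\det(S+s_ts_t^\top)\ge2\det S$. The first $m-1$ rounds include at least $m-n$ such rounds, and their values $d_t$ sum to at most $\delta$. At the start of the last round, therefore,

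$$\sigma^{4n}\,2^{m-n}e^{-n\delta/\sigma}\le\det S\lesssim\sigma^{2n}.$$

Thus $m\lesssim1+\delta/\sigma+\log(1/\sigma)$. The claim follows from $\delta/\sigma=\delta^{-p/(p+1)}$.

(b) The probe condition gives $\|v_t\|^2\le\|S\|\lesssim\sigma^2$. Hence $\|g_t\|$, $\|s_t\|$, $\bar e_t$ and $e_t$ are all $O(\sigma)$. By (5),

$$\|y_t-H_tv_t-rH_tu_i\|\lesssim\sigma^2.\tag{7}$$

For an earlier round $j$ we have $\|g^+_{t-1}\|\le d_{t-1}\le a_j$, so (5) gives $\|H_t-H_j\|\lesssim a_j+\sigma$. The residual $\eta_j=y_j-H_ts_j$ then satisfies $\|\eta_j\|\lesssim(a_j+\sigma)d_j$. By (6), $\sum_jw_j\|\eta_j\|^2\lesssim\sigma^4$.

Let $h=S^{-1}v_t$. The probe condition reads $w\sigma^4\|h\|^2+\sum_jw_j(s_j^\top h)^2\le1$. By Cauchy–Schwarz,

$$\|YS^{-1}v_t-H_tv_t\|=\Big\|\sum_jw_j(s_j^\top h)\,\eta_j-w\sigma^4H_th\Big\|\le\Big(\sum_jw_j\|\eta_j\|^2\Big)^{1/2}+L\sigma^2\lesssim\sigma^2 .$$

Combining this with (7) yields $\|z_i-H_tu_i\|\lesssim\sigma^2/r=\delta$. ∎

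Let $B_t$ be the matrix held at the start of round $t$, and set $E_t=B_t-H_{t-1}$. Write $\hat s_t=s_t/\|s_t\|$, with $\hat s_t=0$ if $s_t=0$.

**Lemma 9.** *Let $\bar\delta$ be sufficiently small. In every round of a warm epoch of scale $\delta$, the singular values of $B_t$ lie in $[\mu/2,2L]$, and $\|E_t\|_F\lesssim\delta$. Moreover, $\sum_t\|E_t\hat s_t\|^2\lesssim\delta^2$, where the sum is over the epoch.*

**Proof.** Let $E_t^+$ be the matrix after step 4, minus $H_t$. Let $\Pi_t=I-\hat s_t\hat s_t^\top$. Then

$$E_t^+=E_t\Pi_t-(H_t-H_{t-1})\Pi_t+(y_t-H_ts_t)\hat s_t^\top/\|s_t\|,$$

where the last term is absent if $s_t=0$. By (4) and (5), there is a constant $K_1$ with

$$\|E_t^+\|_F\le\|E_t\Pi_t\|_F+K_1d_t\le\|E_t\|_F+K_1d_t.\tag{8}$$

Suppose an epoch of scale $\delta$ succeeds in round $t$, and that $\|g_j\|\le2L\|v_j\|$ in all its rounds $j$. Lemma 8(b), equation (5) and $D\le\delta$ then give $\|[z_1,\dots,z_n]-H_t\|_F\le K_2\delta$ for a constant $K_2$. Put $\Gamma=\max\{K_1,2K_2\}$, and require $2\Gamma\bar\delta\le\mu/2$.

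We show by induction that every warm epoch starts with $\|E_t\|_F\le\Gamma\delta$. If a warm epoch starts this way, (8) gives $\|E_t\|_F\le2\Gamma\delta\le\mu/2$ in each of its rounds. The singular value bounds follow, so step 2 is well defined and $\|g_t\|\le2L\|v_t\|$. This last inequality is immediate in cold epochs.

The first epoch is cold, and a warm epoch of scale $\delta'$ can arise in two ways.

- After a success at scale $\delta=2\delta'$, the error is at most $K_2\delta\le\Gamma\delta'$.
- After a failure at scale $\delta$, we have $\delta<D$ and $\delta'=2D<\bar\delta$. The failed epoch was therefore warm, and the error is at most $\Gamma\delta+K_1D\le\Gamma\delta'$.

This completes the induction. Finally, (8) implies

$$\|E_t\hat s_t\|^2=\|E_t\|_F^2-\|E_t\Pi_t\|_F^2\le\|E_t\|_F^2-\|E_t^+\|_F^2+2K_1d_t\|E_t^+\|_F .$$

Sum this over all rounds of the epoch except the last. In those rounds $E_t^+=E_{t+1}$ and $\sum d_t\le\delta$, so the sum is $O(\delta^2)$. The last round adds at most $4\Gamma^2\delta^2$. ∎

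Let $\delta_1,\delta_2,\dots$ be the scales of the epochs that meet the first $T$ rounds, and let $Q=1+\sum_{t\le T}d_t^p$.

**Lemma 10.** *Let $q\ge1$, and suppose that $\theta\triangleq\frac{p+(p+1)q}{p(2p+1)}\le1$. Then $\sum_k\delta_k^q\lesssim T^{1-\theta}Q^\theta$.*

**Proof.** Each success halves the scale. Hence $\sum_k\delta_k^q\le2+2\sum\delta_{k+1}^q$, where the second sum is over failed epochs $k$ that have a successor.

Consider such an epoch, with scale $\delta$, length $m$, final drift $D>\delta$ and next scale $\delta'\le\min\{1,2D\}$. Let $Q_k$ be the sum of $d_t^p$ over the epoch. We claim that

$$(\delta')^q\lesssim m^{1-\theta}Q_k^\theta.\tag{9}$$

Note that $q\ge1$ implies $p\theta\le q$.

If $D\ge2\delta$, the last round has $d_t\ge D/2$. Then $(\delta')^q\le(\delta')^{p\theta}\le(4d_t)^{p\theta}\lesssim Q_k^\theta$, which implies (9).

If $D<2\delta$, then $\delta'\le4\delta$. Hölder's inequality gives $\delta^p\le D^p\le m^{p-1}Q_k$, and Lemma 8(a) gives $\delta\lesssim m^{-(p+1)/p}$. Thus

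$$\delta^q=\delta^{p\theta}\,\delta^{q-p\theta}\lesssim Q_k^\theta\,m^{(p-1)\theta-(p+1)(q-p\theta)/p}=Q_k^\theta\,m^{1-\theta},$$

where we used $(p+1)q/p=(2p+1)\theta-1$. This proves (9). Summing (9) with Hölder's inequality proves the lemma, since $T^{1-\theta}Q^\theta\ge1$. ∎

### Proof of Theorem 3

Let $r_k=\delta_k^{(3p+1)/(p+1)}$ be the probe length in epoch $k$. Let $\varrho_t$ be the length of the probe in round $t$, with $\varrho_t=0$ if there is none. Put $\rho=1-\mu/L\in(0,1)$.

**One step.** A gradient step $v_t=-g_t/L$ satisfies $\|x_{t-1}+v_t-x_t^*\|\le\rho\bar e_t$.

For a quasi-Newton step $v_t=-B_t^{-1}g_t$, Lemma 9 gives $\|v_t\|\le2\|g_t\|/\mu$. We have $\nabla f_t(x_{t-1}+v_t)=(\bar H-B_t)v_t$, where $\bar H$ is the average Hessian along the step, and $\|\bar H-H_t\|\lesssim\|g_t\|$. By (5) and strong convexity,

$$\|x_{t-1}+v_t-x_t^*\|\lesssim\|E_tv_t\|+\big(\|g_{t-1}^+\|+\|g_t\|\big)\|v_t\|.\tag{10}$$

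In a warm epoch, $\|g_{t-1}^+\|\le d_{t-1}\le2\delta$. This includes its first round, because the preceding epoch ended with drift at most $2\delta$ if it succeeded and exactly $\delta/2$ if it failed.

Since $\|g_t\|\le\bar\delta$ and $\|E_t\|\lesssim\bar\delta$, the right side of (10) is $O(\bar\delta\,\bar e_t)$. For small $\bar\delta$, quasi-Newton steps therefore also contract by $\rho$. In every round, then,

$$e_t\le\rho(e_{t-1}+\Delta_t)+\varrho_t.\tag{11}$$

**Observed drift and path-length.** Take $\ell_p$ norms over $t$ in (11), and use (4) and $\Delta_1\le1$. Each epoch has at most $n$ probes, so

$$Q\lesssim1+C^*_{p,T}+\sum_kr_k^p .$$

The exponent $q_0=2p^2/(p+1)$ has $\theta=1$ in Lemma 10, and $r_k^p=\delta_k^{q_0+p}$. Hence $\sum_kr_k^p\lesssim\bar\delta^{\,p}Q$. Fix $\bar\delta$ small enough to meet the earlier requirements and to absorb this term. Then

$$Q\lesssim1+C^*_{p,T}.\tag{12}$$

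From now on $\bar\delta$ counts as a constant.

**Loss in one epoch.** Let $J_k$ be the largest $d_t$ in epoch $k$, and note that $2\le\alpha p\le4$. We claim that

$$\sum_{t\in\text{epoch }k}e_t^2\lesssim r_k^2+\delta_k^2J_k^2+\sum_{t\in\text{epoch }k}d_t^{\alpha p}.\tag{13}$$

A round with $d_t>\bar\delta$ has $e_t^2\lesssim d_t^2\lesssim d_t^{\alpha p}$. It remains to treat the rounds with $d_t\le\bar\delta$.

In a cold epoch, their values $d_t$ sum to at most $2\bar\delta$. They contribute $O(1)$, which is $O(r_k^2)$ because $\delta_k=\bar\delta$.

In a warm epoch, they are quasi-Newton rounds. Since $\|v_t-s_t\|=\varrho_t$, equation (10) gives

$$e_t\lesssim J_k\|E_t\hat s_t\|+d_t^2+\varrho_t .$$

Squaring, summing and applying Lemma 9 proves (13).

**Summation.** We bound the three terms of (13) in turn.

The exponent $q_1=(6p+2)/(p+1)$ has $\theta=\alpha\le1$, and $r_k^2=\delta_k^{q_1}$. Lemma 10 gives $\sum_kr_k^2\lesssim T^{1-\alpha}Q^\alpha$.

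The exponent $q_2=2p/(p-2)$ has $\theta=\theta_2\triangleq\frac{3p}{(p-2)(2p+1)}$. The inequality $\theta_2\le1$ is equivalent to $p\ge p_\star$, and $\theta_2(1-2/p)+2/p=\alpha$. By Hölder's inequality and Lemma 10,

$$\sum_k\delta_k^2J_k^2\le\Big(\sum_k\delta_k^{q_2}\Big)^{1-2/p}\Big(\sum_kJ_k^p\Big)^{2/p}\lesssim\big(T^{1-\theta_2}Q^{\theta_2}\big)^{1-2/p}Q^{2/p}=T^{1-\alpha}Q^\alpha .$$

Hölder's inequality also gives $\sum_td_t^{\alpha p}\le T^{1-\alpha}Q^\alpha$. The theorem follows from (12) and $\mathbf{Reg}^d_T\le\frac L2\sum_te_t^2$. ∎

### Proof of Corollary 4

Theorem 1 gives the lower bound, and Theorem 3 gives the upper bound for $p\ge p_\star$. For $p<p_\star$, run OPB with order $p_\star$ and use $C^*_{p_\star,T}\le2^{p_\star-p}C^*_{p,T}$. For $p>p_\star$, Theorem 1 with $V=1$ gives regret $\Omega(T^{1-\alpha})$, which is unbounded. ∎

### Proof of Proposition 5

Group the rounds in pairs. The first loss of each pair, and any leftover loss, is $\frac\mu2\|x\|^2$. The second is

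$$\frac\mu2\|x\|^2+\frac{h-\mu}2\,x[1]^2-b\,x[1],$$

where $h$ is uniform on $\{\mu,L\}$ and $b$ is uniform on $[J,J\sqrt{L/\mu}]$, all independently. The first coordinate of its minimizer is at least $J/\mu$ if $h=\mu$, and at most $J/\sqrt{\mu L}$ if $h=L$. These ranges are $\Omega(J)$ apart.

Let $x$ be the first action of the pair, and let $c$ be a small constant. If $\|x\|>cJ$, the first round costs $\Omega(J^2)$. Otherwise, note that the next prediction reveals only $h\,x[1]-b$. Its two laws given $h$ are uniform on intervals that overlap in at least half their length. With probability at least $1/4$, the second action therefore misses the minimizer by $\Omega(J)$.

The expected regret is $\Omega(TJ^2)$, while $C^*_{p,T}\lesssim TJ^p$. Take $J$ to be a small constant times $T^{-1/p}$. ∎

### Proof of Proposition 6

Suppose first that an extra gradient is available. After round $t$, overwrite the column $i\equiv t\pmod n$ of $B$ with $2^t\big(\nabla f_t(x_t+2^{-t}u_i)-g_t^+\big)$. This vector is within $L_H(e_t+2^{-t})$ of $H_tu_i$. By (4) and (5), for $t>n$,

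$$\|B_t-H_t\|\lesssim W_t\triangleq\|g_t\|+\sum_{j=t-n}^{t-1}(d_j+2^{-j}).$$

The learner knows $W_t$ before playing. It takes the step $-B_t^{-1}g_t$ if $t>n$ and $W_t\le c$, for a small constant $c$. Otherwise it takes the step $-g_t/L$.

In the first case, the computation leading to (10) gives $e_t\lesssim W_t\|g_t\|$. For small $c$, both kinds of step therefore satisfy $e_t\le\rho\bar e_t$. By (4), this implies $\sum_td_t^4\lesssim1+C^*_{4,T}$.

For $t>n$, both kinds of step also satisfy $e_t\lesssim W_t^2$. For a gradient step this holds because $e_t\le W_t/\mu$ and $W_t>c$. Hence

$$\mathbf{Reg}^d_T\lesssim\sum_{t\le n}d_t^2+\sum_{t>n}W_t^4\lesssim1+\sum_td_t^4\lesssim1+C^*_{4,T}.$$

If $n=1$, use $B_t=y_{t-1}/s_{t-1}$ instead, and replace a zero step in round $t$ by the step $2^{-t}$. Equation (5) again gives $|B_t-H_t|\lesssim W_t$. The replacement adds at most $2^{-t}$ to each bound on $e_t$, so the same conclusion holds. ∎
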